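\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bl}{\bar\ell}

\title{Nested importance sampling for Bayesian inference:\\
two-sided error bounds and an exact criterion\\ for polynomial dependence on dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nuisance variables of a Bayesian model cannot be integrated out in closed form, the posterior law can be approximated by nested importance sampling, with $N$ outer samples and $M$ inner samples for each of them. Gonz\'alez, Elvira and M\'iguez proved that the $L^1$ and $L^2$ errors grow at most polynomially with the nuisance dimension $d_z$ if a second moment of the normalised likelihood does. In this paper we determine the order of the error itself. For non-atomic priors, all $N$, $M$ and $1\le p<\infty$, and with no moment assumption, we give an explicit quantity that matches the worst-case $L^p$ error over bounded test functions, up to factors depending only on $p$. We obtain necessary and sufficient conditions, and the order of the best constant, for the rate $N^{-1/2}$ in every $L^p$, which closes a gap for $p>2$, and for every slower polynomial rate when $p\ge2$. It follows that a bound $\mathrm{poly}(d_z)N^{-\gamma}$, with some $\gamma>0$, exists if and only if a R\'enyi mutual information of some order above one is $O(\log d_z)$. We apply these results to linear Gaussian models and to bounded likelihoods. For standard importance sampling we characterise the same rates for arbitrary priors, and find that the second-moment condition is not necessary when there are atoms.
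\end{abstract}

\section{Introduction}

Posterior expectations are ratios of integrals that can rarely be computed exactly. Importance sampling (IS) replaces both integrals by weighted averages of simulated values. Since it is consistent under minimal assumptions, the question of practical interest is how many samples it needs, and how that number changes as the model becomes larger.

\subsection{Motivation and background}

Let $\pi_0$ be a prior, let $\pi_y$ be the posterior given an observation $y$, and put $\ell_y=\sd\pi_y/\sd\pi_0$. Self-normalised IS draws $N$ samples from $\pi_0$ and weights them in proportion to $\ell_y$. For test functions bounded by one, its mean squared error is at most $4\pi_0(\ell_y^2)/N$, as shown by Agapiou et al.\ \cite{APSS}. Deligiannidis et al.\ \cite[Theorem 2.2 and Proposition 2.1]{DJKW} bound the $L^p$ error when $\pi_0(\ell_y^p)<\infty$. For bounded test functions their rate is $N^{-1/2}$ if $p\ge2$, and $N^{-(p-1)/p}$ if $1<p<2$.

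\subsection{Impact of dimension}

Such moments can be exponential in the dimension, or infinite. Chatterjee and Diaconis \cite{CD} showed that they may greatly overstate the cost: if $\log\ell_y$ is concentrated under $\pi_y$, the logarithm of the required sample size is close to the Kullback--Leibler divergence. Block and Shetty \cite{BS} describe the worst-case cost of estimating a normalising constant by a truncated moment of $\ell_y$, and deduce upper bounds for self-normalised IS.

Gonz\'alez, Elvira and M\'iguez \cite{GEM25,GEM26} average the error over an observation $Y$ generated by the model. Their more recent paper \cite{GEM26} treats standard IS with a non-atomic prior. For $1\le p\le2$ it shows that the $L^p$ error is $O(N^{-1/2})$, uniformly over test functions bounded by one, if and only if $\E\|\ell_Y\|_{L^2(\pi_0)}^p<\infty$, and that this moment determines the best constant. For $p>2$ it leaves a gap between that necessary condition and the sufficient condition $\E\|\ell_Y\|_{L^p(\pi_0)}^p<\infty$.

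\subsection{Nuisance variables}

If the likelihood of the variable of interest $X$ is an integral over a nuisance variable $Z\in\R^{d_z}$, it can be replaced by an unbiased average of $M$ simulated terms \cite{AR,TSPK}. This gives nested IS, the subject of \cite{GEM25}. Let $\m$ be the prior of $(X,Z)$, let $\ell_y$ now be the density of their posterior with respect to (w.r.t.) $\m$, and put
\begin{equation}\label{eq:K}
K_p:=\E\|\ell_Y\|_{L^2(\m)}^p .
\end{equation}
The main results of \cite{GEM25} are its Theorems 4.2 and 4.3. For $p\in\{1,2\}$ they bound the $L^p$ error by $N^{-1/2}$ times a polynomial in $d_z$, uniformly in $M$, when $K_p$ is polynomially bounded. They also assert that $K_2<\infty$ is necessary for the rate $N^{-1/2}$ in $L^2$. They do not quantify the benefit of increasing $M$, and give no useful bound when $K_p$ is exponentially large or infinite.

\subsection{Contributions}

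We strengthen these theorems, and those of \cite{GEM26}, as follows. In the first three items the lower bounds assume a non-atomic prior.
\begin{itemize}
\item Theorem \ref{thm:main} gives the order of the worst-case $L^p$ error for each model and each pair $(N,M)$. It needs no moment assumption and its constants depend only on $p$.
\item Theorem \ref{thm:rates} gives the order of the best constant, as a function of the model and of $M$, for the rate $N^{-1/2}$ when $p\ge1$ and for each rate $N^{-\gamma}$, $\gamma<1/2$, when $p\ge2$. This closes the gap in \cite{GEM26}. Neither of the two conditions found there is sharp, even in a scalar Gaussian model.
\item Corollary \ref{cor:dim} replaces the sufficient condition of \cite{GEM25} for polynomial dependence on $d_z$ by one that is necessary and sufficient, when any polynomial rate in $N$ is allowed. For bounded likelihoods and a fixed observation dimension it only takes a moment of $Y$, and we find the optimal exponent (Proposition \ref{prop:bounded}).
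\item Theorem \ref{thm:atoms} removes the non-atomicity assumption for standard IS. The criterion changes, and the necessity asserted in \cite[Theorems 4.2 and 6.2]{GEM25} fails for some discrete priors.
\end{itemize}

Several of our tools are borrowed. Truncation of importance weights is used in \cite{Ion,CD,BS}. Moments of independent sums are described by Orlicz-type functionals in \cite{Ros,JS,Lat}. Test functions with random signs are used for the converse in \cite{GEM26}. Recovering a tail from a convergence rate through one large summand goes back to \cite{BK}, and related asymptotics for self-normalised weights with regularly varying tails are in \cite{FJT,HS}.

\subsection{Outline of the paper}

Section \ref{sec:nested} introduces the sampler and states the two-sided bound. Section \ref{sec:general} treats convergence rates and dimension, and Section \ref{sec:special} applies the results to two classes of models. Section \ref{sec:standard} concerns standard IS and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

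\subsection{Summary of notation}

\begin{itemize}
\item $\nu(f)=\int f\,\sd\nu$, and $\nu\{x\}$ is the mass of the point $x$. For a kernel $\kappa$ we write $\kappa F(x)=\int F(x,z)\kappa(x,\sd z)$.
\item $\sup_f$ ranges over Borel functions of $x$ with $\|f\|_\infty\le1$.
\item $\|U\|_p=(\E|U|^p)^{1/p}$. The symbols $\Pb_y$, $\E_y$ and $\|\cdot\|_{p,y}$ refer to conditioning on $Y=y$.
\item The weak moment of order $\alpha>0$ of $U\ge0$ is $[U]_\alpha:=\sup_{r>0}r^\alpha\,\Pb(U>r)\le\E U^\alpha$.
\item $a\lesssim b$ means $a\le cb$ with $c$ depending only on $p$ (and on $\gamma$, where it appears), unless stated otherwise. $a\asymp b$ means $a\lesssim b\lesssim a$. Both sides may be infinite.
\end{itemize}

\section{Nested importance samplers}\label{sec:nested}

\subsection{Model}

We use the setting of \cite{GEM25}, without its integrability assumptions. The variables $X$, $Z$ and $Y$ take values in Borel subsets of $\R^{d_x}$, $\R^{d_z}$ and $\R^{d_y}$. The pair $(X,Z)$ has law $\m(\sd(x,z))=\pi_0(\sd x)\kappa(x,\sd z)$. Given $(X,Z)=(x,z)$, the observation has a jointly measurable Lebesgue density $g_y(x,z)>0$. Thus $Y$ has density $\m(g_y)$, and we discard the null set where this is infinite. The \emph{link function} and its marginal are
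\[
\ell_y(x,z):=\frac{g_y(x,z)}{\m(g_y)},\qquad \bl_y(x):=\kappa\ell_y(x).
\]
Under $\Pb_y$, the pair $(X,Z)$ has law $\ell_y\,\m$ and $X$ has law $\pi_y:=\bl_y\,\pi_0$.

\subsection{Nested importance sampler}

\begin{algorithm}
All samples are drawn independently of $(X,Z,Y)$.
\begin{enumerate}
\item Draw $x^1,\dots,x^N$ independently from $\pi_0$.
\item Given these, draw $z^{ij}\sim\kappa(x^i,\cdot)$ independently, for $i\le N$ and $j\le M$.
\item Return $\pi_y^{N,M}=\sum_iw^i\delta_{x^i}$, where $w^i\propto\sum_jg_y(x^i,z^{ij})$ and $\sum_iw^i=1$.
\end{enumerate}
\end{algorithm}

Equivalently, $w^i=W_i/\sum_kW_k$, where the variables $W_i:=M^{-1}\sum_j\ell_Y(x^i,z^{ij})$ are i.i.d.\ with mean one under $\Pb_y$. We study
\[
\Err_p(N,M):=\sup_f\big\|\pi_Y(f)-\pi_Y^{N,M}(f)\big\|_p,
\qquad
C_{p,\gamma}(M):=\sup_{N\ge1}N^\gamma\,\Err_p(N,M).
\]
Hence $C_{p,\gamma}(M)$ is the best constant $C$ in an error bound $C\|f\|_\infty N^{-\gamma}$.

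\subsection{Error bounds}

Fix $y$, $N$, $M$ and $p$. For $t>0$ we truncate twice, once for each level of sampling:
\[
\xi_t(x,z):=1\wedge\frac{\ell_y(x,z)}{t},\qquad u_t(x):=1\wedge\big(M\,\kappa\xi_t(x)\big).
\]
The function $t\mapsto2N\pi_0(u_t)$ is continuous and non-increasing. It tends to $2N$ as $t\downarrow0$ and is at most $2NM/t$. So there is a smallest $t_y\in(0,2NM]$ at which it equals one, and we can define the \emph{truncated posterior}
\[
\widehat\pi_y(\sd x):=2N\,u_{t_y}(x)\,\pi_0(\sd x).
\]
Let $\phi(r)=r^2$ for $0\le r\le1$ and $\phi(r)=r^p$ for $r>1$. The function
\[
\Psi_t(s):=N\,\pi_0\big(\phi(u_t/s)\big)+NM\,\m\big(\one_{\{u_t<1\}}\,\phi(\xi_t/s)\big),\qquad s>0,
\]
decreases strictly and continuously from $\infty$ to $0$. Let $\sigma_p(y,t)$ be the solution of $\Psi_t(s)=1$, and put $\sigma_p(y):=\sigma_p(y,t_y)$. For example,
\[
\sigma_2(y)^2=N\,\pi_0(u_{t_y}^2)+NM\,\m\big(\one_{\{u_{t_y}<1\}}\,\xi_{t_y}^2\big).
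\]
By monotonicity, $t_y$ and $\sigma_p(y)$ are measurable in $y$.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and let $\pi_0$ be non-atomic. For all $N,M\ge1$,
\begin{equation}\label{eq:main}
\Err_p(N,M)\asymp\sup_f\big\|\pi_Y(f)-\widehat\pi_Y(f)\big\|_p+\|\sigma_p(Y)\|_p ,
\end{equation}
and, for each fixed observation $y$,
\begin{equation}\label{eq:mainy}
\sup_f\big\|\pi_y(f)-\pi_y^{N,M}(f)\big\|_{p,y}\asymp\sup_f|\pi_y(f)-\widehat\pi_y(f)|+\sigma_p(y).
\end{equation}
The constants depend only on $p$. The upper bounds hold for every prior.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The law of the weights does not determine the error, so no divergence or effective sample size can replace the right-hand side of \eqref{eq:mainy}. To see this we adapt an example from \cite[Section 2]{CD}. Let $\m$ be uniform on $[0,1]^2$, $M=1$, $N\ge8$, $I=[0,N^{-2}]$ and $h=\frac12+\frac{N^2}2\one_I$. The choices $\ell_y=h(z)$ and $\ell_y=h(x)$ give weights with the same law, and in both cases $t_y\asymp N$ and $\sigma_2(y)\asymp N^{-1/2}$. In the first case $\widehat\pi_y=\pi_y$, so the $L^2$ error has order $N^{-1/2}$. In the second, $\widehat\pi_y(I)=2/N$ and $\pi_y(I)\ge1/2$, so it has order one.
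\end{remark}

\section{Convergence rates for general models}\label{sec:general}

\subsection{Tails of the link function}

The rates are governed by a single random variable, built from the link functions at the values $(X,Z)$ that generated the observation:
\[
J_M:=\bl_Y(X)+\frac{\ell_Y(X,Z)}{M},\qquad
\rho_M(y):=\E_yJ_M=\pi_0(\bl_y^{\,2})+\frac{\m(\ell_y^2)}{M}.
\]
By Jensen's inequality, for every $\alpha>0$,
\begin{equation}\label{eq:jensen}
\E_y\,\bl_y(X)^\alpha=\pi_0(\bl_y^{\,1+\alpha})\le\m(\ell_y^{1+\alpha})=\E_y\,\ell_y(X,Z)^\alpha .
\end{equation}
In particular $\E\rho_1(Y)^{p/2}\asymp K_p$, with $K_p$ as in \eqref{eq:K}.

\subsection{Approximation errors}

\begin{theorem}\label{thm:rates}
Let $\pi_0$ be non-atomic and $M\ge1$.
\begin{enumerate}
\item[(i)] If $1\le p\le2$, then $C_{p,1/2}(M)^p\asymp\E\rho_M(Y)^{p/2}$.
\item[(ii)] If $2<p<\infty$, then $C_{p,1/2}(M)^p\asymp\E\rho_M(Y)^{p/2}+[J_M]_{p/2}$.
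\item[(iii)] If $2\le p<\infty$ and $0<\gamma<1/2$, then $C_{p,\gamma}(M)^p\asymp[J_M]_{p\gamma}$.
\end{enumerate}
The constants depend only on $p$ and $\gamma$. The upper bounds hold for every prior.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

Part (i) is the nested form of the characterisation in \cite{GEM26}, and contains the error bounds in \cite[Theorems 4.2 and 4.3]{GEM25}. The new statements are (ii) and (iii). Since $J_M\le J_1$, the best constant that is uniform in $M$ has the order given by $M=1$.

\begin{remark}
The law of $Y$ enters the proofs only through integration. Theorem \ref{thm:rates} therefore also holds for a fixed observation, with $\Pb_y$ in place of $\Pb$. For standard IS and $p>2$ it then says that the worst-case $L^p$ error is $O(N^{-1/2})$ if and only if
\[
\pi_0(\ell_y>r)=O(r^{-1-p/2}).
\]
For bounded test functions, the moment of order $p$ in \cite[Theorem 2.2]{DJKW} can thus be replaced by a weak moment of order $1+p/2$, and by nothing weaker.
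\end{remark}

\subsection{The role of dimension}

Consider a family of models indexed by $d_z\in\mathbb N$. The prior and the dimensions $d_x$, $d_y$ may vary with $d_z$ too.

\begin{corollary}\label{cor:dim}
Let the priors be non-atomic and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $\gamma>0$ and a polynomial $P$ such that $\Err_p(N,M)\le P(d_z)N^{-\gamma}$ for all $N$, $M$ and $d_z$.
\item[(ii)] Such a bound holds for all $N$ and $d_z$, for one sequence $M=M(d_z)$ bounded by a polynomial.
\item[(iii)] For some $\alpha>0$, $\E\,\ell_Y(X,Z)^\alpha$ is bounded by a polynomial in $d_z$.
\end{enumerate}
The equivalence also holds when all the polynomials are required to be constant.
\end{corollary}
\begin{proof}
The errors are bounded by $2$, so $\Err_1\le\Err_p\le2\Err_1^{1/p}$ and we may take $p=2$. Decreasing $\alpha$ or $\gamma$ preserves the conditions, so we may take $\alpha=2\gamma<1$. By \eqref{eq:jensen}, $[J_M]_\alpha\le2\E\ell_Y(X,Z)^\alpha$, and Theorem \ref{thm:rates}(iii) shows that (iii) implies (i). Clearly (i) implies (ii). Finally, (ii) implies (iii), with exponent $\alpha/2$, because
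\[
\E\,\ell_Y(X,Z)^{\alpha/2}\le M^{\alpha/2}\,\E J_M^{\alpha/2}
\le M^{\alpha/2}\int_0^\infty\Big(1\wedge\frac{[J_M]_\alpha}{r^2}\Big)\sd r
=2M^{\alpha/2}[J_M]_\alpha^{1/2}\lesssim M^{\alpha/2}C_{2,\gamma}(M).\qedhere
\]
\end{proof}

\begin{remark}
The number $\alpha^{-1}\log\E\ell_Y(X,Z)^\alpha$ is the R\'enyi divergence of order $1+\alpha$ between the law of $((X,Z),Y)$ and the product of its two marginals. Condition (iii) asks that it be at most a multiple of $\log(1+d_z)$ for \emph{some} order above one. The condition on $K_2=\E\ell_Y(X,Z)$ in \cite{GEM25} is the case of order two. If (iii) fails, no polynomially bounded choice of $M(d_z)$ restores the bound.
\end{remark}

\section{Special cases}\label{sec:special}

\subsection{Linear Gaussian model}

Let $Z=HX+\mathsf e'$ and $Y=AX+BZ+\mathsf e$, where $X$, $\mathsf e'$ and $\mathsf e$ are independent non-degenerate Gaussian vectors. Write $Q$, $R$ and $\Sigma$ for the covariance matrices of $\mathsf e'$, $\mathsf e$ and $Y$, and $|\cdot|$ for the determinant. Let $\lambda_1\ge\dots\ge\lambda_{d_y}\ge1$ be the eigenvalues of $R^{-1}\Sigma$, put $\varrho_k=(1-1/\lambda_k)^{1/2}$, and assume $\varrho_1>0$.

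\begin{proposition}
In this model
\[
C_{2,1/2}(M)^2\asymp\frac{|\Sigma|}{|R+BQB^\top|}+\frac{|\Sigma|}{M|R|},
\]
and the conditions of Corollary \ref{cor:dim} hold if and only if $|\Sigma|/|R|$ is polynomially bounded. For every $M$, $C_{p,1/2}(M)$ is finite if $p<2/\varrho_1$. If $p>2/\varrho_1$, then $C_{p,\gamma}(M)$ is finite for $\gamma<1/(p\varrho_1)$ and infinite for $\gamma>1/(p\varrho_1)$.
\end{proposition}
\begin{proof}
We use the classical form of the Gaussian information density \cite{Pin}. A linear change of coordinates in $\R^{d_y}$ splits $(AX+BZ,Y)$ into independent scalar pairs with correlations $\varrho_k$. Passing to the normalised sum and difference of each standardised pair gives
\[
\log\ell_Y(X,Z)=\frac12\log\frac{|\Sigma|}{|R|}+\frac12\sum_k\varrho_k\big(a_k^2-b_k^2\big),
\]
with independent standard Gaussian $a_k,b_k$. Therefore
\begin{equation}\label{eq:gauss}
\E\,\ell_Y(X,Z)^\alpha=\Big(\frac{|\Sigma|}{|R|}\Big)^{\alpha/2}\prod_k(1-\alpha^2\varrho_k^2)^{-1/2}\quad\text{if }0<\alpha<1/\varrho_1,
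\end{equation}
and the moment is infinite if $\alpha\ge1/\varrho_1$. It equals $|\Sigma|/|R|$ for $\alpha=1$ and is always at least $(|\Sigma|/|R|)^{\alpha/2}$. The same computation applies to $\bl_Y(X)$, with $R+BQB^\top$ in place of $R$. This proves the first two claims. By \eqref{eq:jensen}, $\E J_M^\alpha<\infty$ exactly when $\alpha<1/\varrho_1$, so $[J_M]_\alpha=\infty$ for $\alpha>1/\varrho_1$. The other claims follow from Theorem \ref{thm:rates}, since $\E\rho_M(Y)^{p/2}\le\E J_M^{p/2}$ for $p\ge2$.
\end{proof}

\begin{remark}
Take standard IS for standardised Gaussian scalars $X,Y$ with correlation $\varrho\in(0,1)$. Then $\pi_0(\ell_y^2)\propto\exp\{\varrho^2y^2/(1+\varrho^2)\}$, so the necessary condition of \cite{GEM26} reads $p<1+\varrho^{-2}$. By \eqref{eq:gauss}, the sufficient condition reads $p<1+\varrho^{-1}$. The true threshold $2/\varrho$ lies strictly between the two. Note also that $K_2=|\Sigma|/|R|$, so the bound on $K_2$ in \cite[Section 5.1]{GEM25}, which involves only $R$ and $d_y$, cannot hold in general.
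\end{remark}

\subsection{Bounded likelihood}

The next upper bound makes no assumption on the prior, the kernel or the observation function beyond a tail bound for $Y$.

\begin{proposition}\label{prop:bounded}
Let $q>0$, $d=d_y$ and $\alpha=q/(q+d)$.
\begin{enumerate}
\item[(i)] Suppose that $g\le G$ and that, for some $\mu\in\R^d$ and $r_0>0$, $\Pb(\|Y-\mu\|>r)\le(r_0/r)^q$ for all $r>0$. Let $D$ be $G$ times the volume of a ball of radius $r_0$. Then, with an absolute constant,
\[
\Err_2(N,M)^2\lesssim\Big(1+\frac qd\Big)\Big(\frac DN\Big)^{\alpha}\qquad\text{for all }N,M.
\]
\item[(ii)] Let $\pi_0$ be non-atomic and $Y=\mathsf s(X,Z)+\mathsf e$, with independent standard Gaussian noise $\mathsf e$. Let the density of $\mathsf s(X,Z)$ be proportional to $h(y)=\varsigma^{-d}(1+\|y\|^2/\varsigma^2)^{-(q+d)/2}$, where $\varsigma\ge1$. Then, with constants depending only on $q$ and $d$, part (i) applies with $D\asymp\varsigma^d$, and $\Err_2(N,1)^2\asymp(D/N)^\alpha$ for all $N\ge\varsigma^d$.
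\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $J_M\le2G/\m(g_Y)$, and $\m(g_y)$ is the density of $Y$. Splitting according to whether $\|Y-\mu\|>r$, we get for $v,r>0$
\[
\Pb(J_M>2v)\le\Pb\big(\m(g_Y)<G/v\big)\le(r_0/r)^q+(r/r_0)^dD/v .
\]
The choice $r=r_0(v/D)^{1/(q+d)}$ gives $[J_M]_\alpha\le4D^\alpha$. Now apply Lemma \ref{lem:upper}, and \eqref{eq:weak} with $k=1$.

(ii) The ratio $h(y+v)/h(y)$ and its inverse are at most $(2+2\|v\|^2)^{(q+d)/2}$. Hence $\m(g_y)\asymp h(y)$, and (i) applies with $r_0\asymp\varsigma$. The event $\|\mathsf s(x^1,z^{11})-y\|\le1$ has probability $\gtrsim h(y)$, and on it $W_1\gtrsim1/h(y)$. By \eqref{eq:jump} and polar coordinates, for some $c=c(q,d)\in(0,1]$,
\[
\Err_2(N,1)^2\gtrsim N\int_{\{h\le c/N\}}h(y)^2\,\sd y\gtrsim\frac N{\varsigma^d}\Big(\frac N{\varsigma^d}\Big)^{-\frac{2q+d}{q+d}}=\Big(\frac{\varsigma^d}N\Big)^\alpha.\qedhere
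\]
\end{proof}

\begin{remark}
For fixed $d_y$, the error bound is therefore polynomial in $d_z$ as soon as $G$ and one moment $\E\|Y\|^q$ are. As an example, let $Y=X+Z_1+\dots+Z_{d_z}+\mathsf e$, with independent standard Cauchy $X,Z_1,\dots,Z_{d_z}$. This is case (ii) with $q=d=1$ and $\varsigma=d_z+1$, so
\[
\sup_M\Err_2(N,M)\asymp(d_z/N)^{1/4}\qquad\text{for all }N>d_z .
\]
Here $\m(g_y^2)\asymp h(y)$, and hence $K_1\asymp\int\sqrt h=\infty$. The bounds in terms of $K_p$ are void for every $p\ge1$ and every $d_z$, while the required sample size is linear in $d_z$.
\end{remark}

\section{Standard importance samplers}\label{sec:standard}

\subsection{Model}

With nuisance variables, Theorem \ref{thm:rates} needs some restriction on atoms, because a Dirac prior gives zero error whatever the link function. Without them, every prior can be handled. Suppose that $g_y$ depends only on $x$. Then $M$ plays no role, and we set $M=1$ and drop it from the notation. Put
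\[
J:=\ell_Y(X),\qquad\theta:=1-\pi_Y\{X\},\qquad v(y):=\E_y[J\theta^2].
\]

\subsection{Error bounds}

\begin{theorem}\label{thm:atoms}
The following hold for standard IS with an arbitrary prior.
\begin{enumerate}
\item[(i)] If $1\le p\le2$, then $1+C_{p,1/2}^p\asymp1+\E v(Y)^{p/2}+[J\one_{\{\theta<1/2\}}]_{p/2}$.
\item[(ii)] If $2<p<\infty$, then $1+C_{p,1/2}^p\asymp1+\E v(Y)^{p/2}+[J]_{p/2}$.
\item[(iii)] If $2\le p<\infty$ and $0<\gamma<1/2$, then $1+C_{p,\gamma}^p\asymp1+[J]_{p\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:atoms}.
\end{proof}

By (iii), the proof of Corollary \ref{cor:dim} applies to standard IS for any family of models indexed by $d_x$, with or without atoms.

\begin{remark}
Let $\pi_0\{k\}=2^{-k}$, and let $g_y(k)=\frac23\one_{\{k=j\}}+4^{-j}$ for $y\in[j,j+1)$, where $j,k\ge1$ are integers. This likelihood is positive and bounded. For $y\in[j,j+1)$ we have
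\[
\pi_0(g_y)\asymp2^{-j},\qquad\ell_y(j)\asymp2^j,\qquad\ell_y(k)\asymp2^{-j}\ \ (k\ne j),\qquad1-\pi_y\{j\}\lesssim2^{-j}.
\]
Hence $v$ is bounded and $[J]_1<\infty$, so $C_{2,1/2}<\infty$. On the other hand, $K_2=\E J\gtrsim\sum_j2^{-j}2^j=\infty$. The necessity statements in \cite[Theorems 4.2 and 6.2]{GEM25} therefore require an extra hypothesis, such as the non-atomicity assumed in \cite{GEM26}.
\end{remark}

\section{Conclusions}\label{sec:conc}

For a non-atomic prior, the worst-case $L^p$ error of nested IS has the order of a truncation bias plus a fluctuation term, both given by integrals over a single draw from the model. Its polynomial rates are governed by $\bl_Y(X)+\ell_Y(X,Z)/M$, which shows what inner sampling can and cannot achieve. The nuisance dimension enters polynomially exactly when some positive moment of $\ell_Y(X,Z)$ grows polynomially.

Our lower bounds concern the worst bounded test function, and a given smooth one may have a smaller error. For nested samplers whose prior has atoms we have proved upper bounds, but no characterisation.

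\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

Khintchine's inequality states that $\|\sum_k\varepsilon_ka_k\|_p\asymp(\sum_ka_k^2)^{1/2}$ for independent uniform signs $\varepsilon_k$. Let $\zeta_i\in L^p$ be independent. Symmetrisation and Khintchine's inequality give the first bound below, and the second is Rosenthal's inequality \cite{Ros}:
\begin{align}
\E\Big|\sum_i(\zeta_i-\E\zeta_i)\Big|^p&\lesssim\E\Big(\sum_i\zeta_i^2\Big)^{p/2},&&p\ge1,\label{eq:MZ}\\
\E\Big|\sum_i(\zeta_i-\E\zeta_i)\Big|^p&\lesssim\Big(\sum_i\E\zeta_i^2\Big)^{p/2}+\sum_i\E|\zeta_i|^p,&&p\ge2.\label{eq:Ros}
\end{align}
The function $\psi(r):=\phi(r)/r$, with $\psi(0)=0$, is non-decreasing, and
\begin{equation}\label{eq:phi}
\lambda\phi(r)\le\phi(\lambda r)\le\lambda^{p\vee2}\phi(r)\qquad(\lambda\ge1).
\end{equation}
Hence $\psi(r+r')\le c_0(\psi(r)+\psi(r'))$ with $c_0=2^{p\vee2}$.

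The first lemma deals with the inner samples.

\begin{lemma}\label{lem:inner}
Let $\zeta_1,\dots,\zeta_M$ be i.i.d.\ in $[0,1]$. Put $T=\sum_j\zeta_j$, $V=1\wedge T$ and $u=1\wedge\E T$. Then $u-u^2/2\le\E V\le u$ and, for all $s>0$,
\[
\E\phi(V/s)\asymp\phi(u/s)+\one_{\{u<1\}}\,M\,\E\phi(\zeta_1/s).
\]
\end{lemma}
\begin{proof}
Clearly $\E V\le u$. Since $V\ge1-\prod_j(1-\zeta_j)$, we have $\E V\ge1-e^{-u}\ge u-u^2/2$.

\emph{Upper bound.} If $u=1$, use $V\le u$. If $u<1$, then $u=\E T$. As $\zeta_j$ and $T-\zeta_j$ are independent,
\[
\E\phi(T/s)=\sum_j\E\Big[\frac{\zeta_j}s\,\psi(T/s)\Big]\le c_0M\,\E\phi(\zeta_1/s)+c_0\frac us\,\E\psi(T/s).
\]
Separating the cases $T\ge2c_0u$ and $T<2c_0u$ gives $c_0(u/s)\psi(T/s)\le\frac12\phi(T/s)+\frac12\phi(2c_0u/s)$. We absorb the first term into the left-hand side, and conclude by \eqref{eq:phi} and $V\le T$.

\emph{Lower bound.} Since $\E V\ge u/2$, we have $\E[V\one_{\{V\ge u/4\}}]\ge u/4$. Monotonicity of $\psi$ then gives $\E\phi(V/s)\ge\phi(u/(4s))\gtrsim\phi(u/s)$. Now let $u<1$. We always have $V\ge\zeta_j$, and $V\ge T/3$ when $T\le3$. Therefore
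\[
\phi(V/s)=\frac Vs\,\psi(V/s)\ge\frac13\one_{\{T\le3\}}\sum_j\phi(\zeta_j/s)\ge\frac13\sum_j\phi(\zeta_j/s)\one_{\{T-\zeta_j\le2\}} .
\]
By independence and Markov's inequality, the mean of the right-hand side is at least $\frac M6\E\phi(\zeta_1/s)$.
\end{proof}

The second lemma deals with self-normalisation. Write $|w|:=(\sum_i(w^i)^2)^{1/2}$.

\begin{lemma}\label{lem:outer}
Let the prior be arbitrary. Fix $y$ and $t\ge t_y$, and put $\nu_t:=2Nu_t\,\pi_0$, so that $\nu_t(1)\le1$. Then, for $\|f\|_\infty\le1$,
\begin{align}
\big\|\pi_y^{N,M}(f)-\nu_t(f)\big\|_{p,y}&\lesssim\sigma_p(y,t)+1-\nu_t(1),\label{eq:outerup}\\
\big\|\,|w|\,\big\|_{p,y}&\gtrsim\sigma_p(y,t).\label{eq:outerlow}
\end{align}
\end{lemma}
\begin{proof}
We work under $\Pb_y$ and write $\sigma=\sigma_p(y,t)$. Put
\[
T_i=\frac{MW_i}t,\qquad V_i=1\wedge T_i=1\wedge\sum_j\xi_t(x^i,z^{ij}),\qquad S=\sum_iV_i .
\]
Lemma \ref{lem:inner}, applied conditionally on $x^i$, gives $\E S\le N\pi_0(u_t)\le1/2$ and $N\E\phi(V_1/s)\asymp\Psi_t(s)$ for all $s>0$. Let $s_0$ solve $N\E\phi(V_1/s_0)=1$. By \eqref{eq:phi}, $\Psi_t(\lambda s)\le\Psi_t(s)/\lambda$ for $\lambda\ge1$, and hence $s_0\asymp\sigma$. The variables $U_i:=V_i/s_0$ satisfy
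\begin{equation}\label{eq:split}
N\E\big[U_1^2\one_{\{U_1\le1\}}\big]+N\E\big[U_1^p\one_{\{U_1>1\}}\big]=1 .
\end{equation}
Since $w^i=T_i/\sum_kT_k$, one of the following holds.
\begin{enumerate}
\item[(a)] $\max_kT_k\le1$. Then $w^i=V_i/S$ for all $i$.
\item[(b)] $\max_kT_k>1$. Then $w^i\le V_i$ for all $i$. Also $T_i/\max_kT_k\le V_i$, and summing over $i$ gives $\max_iw^i\ge1/S$.
\end{enumerate}

\emph{Proof of \eqref{eq:outerup}.} In both cases the numbers $w^i-2V_i$ have a common sign, so $\sum_i|w^i-2V_i|=|1-2S|$. With $\Gamma(f):=2\sum_iV_if(x^i)-\nu_t(f)$, it follows that
\[
|\pi_y^{N,M}(f)-\nu_t(f)|\le|\Gamma(f)|+|1-2S|\le|\Gamma(f)|+|\Gamma(1)|+1-\nu_t(1).
\]
By Lemma \ref{lem:inner}, $|\E\Gamma(f)|\le N\pi_0(u_t^2)$. This is at most $1/2$. It is also at most $\sigma\vee\sigma^2$, because $\phi(u/\sigma)\ge u^2/(\sigma\vee\sigma^2)$ for $0\le u\le1$. Hence $|\E\Gamma(f)|\le\sigma$.

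It remains to show that $\|\Gamma(f)-\E\Gamma(f)\|_p\lesssim s_0$. For $p\le2$ this follows from \eqref{eq:MZ}, since subadditivity of $r\mapsto r^{p/2}$ and Jensen's inequality give
\[
\E\Big(\sum_iU_i^2\Big)^{p/2}\le\Big(N\E\big[U_1^2\one_{\{U_1\le1\}}\big]\Big)^{p/2}+N\E\big[U_1^p\one_{\{U_1>1\}}\big]\le2 .
\]
For $p>2$ it follows from \eqref{eq:Ros}, since then $\phi(r)=r^2\vee r^p$.

\emph{Proof of \eqref{eq:outerlow}.} On $\{S\le12\}$ we have $|w|^2\ge12^{-3}\sum_iV_i^2$. This is clear in case (a), and in case (b) it follows from $|w|\ge1/S$ and $\sum_iV_i^2\le S$. So it suffices to show that
\[
e:=\E\Big[\Big(\sum_iU_i^2\Big)^{p/2}\one_{\{S\le12\}}\Big]\gtrsim1 .
\]
Suppose that the first term in \eqref{eq:split} is at least $1/2$, and put $\Lambda=\sum_iU_i^2\one_{\{U_i\le1\}}$. Then $\E\Lambda^2\le\E\Lambda+(\E\Lambda)^2\le3(\E\Lambda)^2$. The Paley--Zygmund inequality gives $\Pb(\Lambda\ge1/4)\ge1/12$, while $\Pb(S>12)\le1/24$. Thus $e\ge2^{-p}/24$.

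Otherwise the second term in \eqref{eq:split} is at least $1/2$. Let $\Omega_i$ be the event that $U_k\le1$ for all $k\ne i$ and $\sum_{k\ne i}V_k\le11$. It is independent of $U_i$. Since $\Pb(U_1>1)\le1/N$, we have $\Pb(\Omega_i)\ge\exp(-1)-1/22>1/4$. The events $\Omega_i\cap\{U_i>1\}$ are disjoint and contained in $\{S\le12\}$. Hence $e\ge\sum_i\E[U_i^p\one_{\{U_i>1\}}]\,\Pb(\Omega_i)\ge1/8$.
\end{proof}

\begin{lemma}\label{lem:signs}
For any prior, put $\Delta:=\big(\sum_x(\pi_Y^{N,M}\{x\}-\pi_Y\{x\})^2\big)^{1/2}$. Then $\Err_p(N,M)\gtrsim\|\Delta\|_p$, and the analogous bound holds under $\Pb_y$. If $\pi_0$ is non-atomic, then $\Delta=|w|$ almost surely.
\end{lemma}
\begin{proof}
Let $\mu=\pi_Y^{N,M}-\pi_Y$, and let $(A_{n,k})_k$ be the half-open dyadic cubes of side $2^{-n}$. Average the $p$-th power of the error over $f=\sum_k\varepsilon_k\one_{A_{n,k}}$, with independent uniform signs. Fubini's theorem and Khintchine's inequality give
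\[
\Err_p(N,M)^p\gtrsim\E\Big(\sum_k\mu(A_{n,k})^2\Big)^{p/2}.
\]
For large $n$ the cubes separate any given finite set of points, and the $\mu$-measure of the cube containing $x$ tends to $\mu\{x\}$. So $\liminf_n\sum_k\mu(A_{n,k})^2\ge\Delta^2$, and Fatou's lemma applies. If $\pi_0$ is non-atomic, then so is $\pi_Y$, and the $x^i$ are almost surely distinct.
\end{proof}

\subsection{Proof of the theorem}

Take $t=t_y$, so that $\nu_t=\widehat\pi_y$ has mass one. Integrating the $p$-th power of \eqref{eq:outerup} over $y$ and using the triangle inequality, we get
\[
\Big|\,\Err_p(N,M)-\sup_f\|\pi_Y(f)-\widehat\pi_Y(f)\|_p\Big|\lesssim\|\sigma_p(Y)\|_p .
\]
This gives the upper bound in \eqref{eq:main} for every prior. If $\pi_0$ is non-atomic, Lemma \ref{lem:signs} and \eqref{eq:outerlow} give $\|\sigma_p(Y)\|_p\lesssim\Err_p(N,M)$. The display then shows that the other term in \eqref{eq:main} is also $\lesssim\Err_p(N,M)$. The same argument under $\Pb_y$ proves \eqref{eq:mainy}.\qed

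\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\subsection{Preliminaries}

For $U\ge0$ and $0<\alpha<k$,
\begin{equation}\label{eq:weak}
\E\Big(1\wedge\frac UN\Big)^k=\int_0^1kr^{k-1}\,\Pb(U>Nr)\,\sd r\le\frac k{k-\alpha}\,\frac{[U]_\alpha}{N^\alpha}.
\end{equation}

\begin{lemma}\label{lem:upper}
Put $L:=1\wedge(J_M/N)$. For any prior, any $y$ and $\|f\|_\infty\le1$,
\[
\E_y\big|\pi_y(f)-\pi_y^{N,M}(f)\big|^p\lesssim(\E_yL)^{p/2}+\one_{\{p>2\}}\,\E_yL^{p-1}.
\]
\end{lemma}
\begin{proof}
Take $t=2NM$ and $\sigma=\sigma_p(y,t)$. Then $2Nu_t=2N\wedge\kappa(\ell_y\wedge2NM)$, so
\[
0\le\bl_y-2Nu_t\le\bl_y\one_{\{\bl_y>2N\}}+\kappa\big(\ell_y\one_{\{\ell_y>2NM\}}\big).
\]
With $b:=1-\nu_t(1)\in[0,1]$, this gives $|\pi_y(f)-\nu_t(f)|\le b$ and $b^2\le b\le2\Pb_y(J_M>N)\le2\E_yL$. By \eqref{eq:outerup}, it remains to bound $\sigma$. Since $u_t\le1\wedge(\bl_y/(2N))$ and $\xi_t=1\wedge(\ell_y/(2NM))$, for $k\ge2$ we have
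\[
N\pi_0(u_t^k)+NM\m(\xi_t^k)\le\tfrac12\pi_0(\bl_yu_t^{k-1})+\tfrac12\m(\ell_y\xi_t^{k-1})\le\E_yL^{k-1}.
\]
If $p\le2$, then $\phi(r)\le r^2$, and hence $\sigma^2\le\E_yL$. If $p>2$, then $\phi(r)\le r^2+r^p$, so $1\le\sigma^{-2}\E_yL+\sigma^{-p}\E_yL^{p-1}$. One of these two terms is at least $1/2$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
For any prior,
\begin{equation}\label{eq:jump}
\Err_p(N,M)^p\gtrsim N\,\Pb\big(W_1\ge6N,\ \pi_Y\{x^1\}\le1/2\big),
\end{equation}
and $\big[J_M\one_{\{\pi_Y\{X\}\le1/2\}}\big]_{p\gamma}\lesssim1+C_{p,\gamma}(M)^p$ for every $\gamma>0$.
\end{lemma}
\begin{proof}
Consider the events $\{W_i\ge6N,\ \pi_Y\{x^i\}\le1/2,\ \sum_{k\ne i}W_k\le2N\}$, $i\le N$. On the $i$-th of them $w^i\ge3/4$, so they are disjoint and each implies $\Delta\ge1/4$. Given $Y$, the third condition is independent of the first two, and has probability at least $1/2$ by Markov's inequality. Lemma \ref{lem:signs} now gives \eqref{eq:jump}.

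Put $\alpha=p\gamma$, $C=C_{p,\gamma}(M)$ and $I=\one_{\{\pi_Y\{x^1\}\le1/2\}}$. For $r\ge6$, inequality \eqref{eq:jump} with $N=\lfloor r/6\rfloor$ gives $\Pb(IW_1>r)\lesssim C^pr^{-1-\alpha}$. Integrating this tail,
\[
\tau(r):=\E\big[IW_1\one_{\{W_1>r\}}\big]\lesssim C^pr^{-\alpha}\qquad(r\ge6).
\]
The law of $(X,Z,Y)$ has density $\ell$ w.r.t.\ that of $(x^1,z^{11},Y)$. Write $\ell^1=\ell_Y(x^1,z^{11})$ and $F=\{\pi_Y\{X\}\le1/2\}$. Since $W_1\ge\ell^1/M$ and the inner samples are exchangeable,
\[
\Pb\big(\ell_Y(X,Z)>Mr,\,F\big)=\E\big[I\ell^1\one_{\{\ell^1>Mr\}}\big]\le\E\big[I\ell^1\one_{\{W_1>r\}}\big]=\tau(r).
\]
Next, $a\one_{\{a>2r\}}\le2(a-r)_+$ and $\bl_Y(x^1)=\E[W_1\mid x^1,Y]$. By Jensen's inequality,
\[
\Pb\big(\bl_Y(X)>2r,\,F\big)\le2\E\big[I(\bl_Y(x^1)-r)_+\big]\le2\E\big[I(W_1-r)_+\big]\le2\tau(r).
\]
So $\Pb(J_M>3r,\,F)\lesssim C^pr^{-\alpha}$ for $r\ge6$. Levels below $18$ contribute at most $18^\alpha$ to the weak moment.
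\end{proof}

\subsection{Proof of the theorem}

\emph{Upper bounds.} Integrate Lemma \ref{lem:upper} over $y$. For (i) and (ii), use $\E_yL\le\rho_M(y)/N$ and, when $p>2$, inequality \eqref{eq:weak} with $k=p-1$ and $\alpha=p/2$. For (iii), both terms in the lemma are at most $\E_yL^{p/2}$, and \eqref{eq:weak} applies with $k=p/2$ and $\alpha=p\gamma$.

\emph{Lower bounds.} Let $\pi_0$ be non-atomic. For $N=1$ we have $\Delta=1$, so $C_{p,\gamma}(M)\gtrsim1$ by Lemma \ref{lem:signs}. Lemma \ref{lem:tail} then gives $[J_M]_{p\gamma}\lesssim C_{p,\gamma}(M)^p$, which accounts for the weak moments in (ii) and (iii).

It remains to show that $\E\rho_M(Y)^{p/2}\lesssim C_{p,1/2}(M)^p$. Fix $y$, take $t=2NM$, and suppose that $\sqrt N\sigma_p(y,t)\le\lambda<\infty$ for infinitely many $N$. For these $N$ we have $\Psi_t(\lambda/\sqrt N)\le1$. As $N\to\infty$, $2Nu_t\to\bl_y$ and $2NM\xi_t\to\ell_y$, and both limits are finite almost everywhere. Hence, almost everywhere,
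\[
N\phi\Big(\frac{\sqrt Nu_t}\lambda\Big)\to\frac{\bl_y^{\,2}}{4\lambda^2},\qquad
NM\one_{\{u_t<1\}}\,\phi\Big(\frac{\sqrt N\xi_t}\lambda\Big)\to\frac{\ell_y^2}{4M\lambda^2}.
\]
Fatou's lemma gives $\rho_M(y)\le4\lambda^2$. We have shown that $\liminf_N\sqrt N\sigma_p(y,2NM)\ge\frac12\rho_M(y)^{1/2}$. By Lemma \ref{lem:signs} and \eqref{eq:outerlow}, $C_{p,1/2}(M)^p\gtrsim\E(\sqrt N\sigma_p(Y,2NM))^p$ for every $N$. A second application of Fatou's lemma completes the proof.\qed

\section{Proof of Theorem \ref{thm:atoms}}\label{app:atoms}

Here $J_1=2J$, $L=1\wedge(2J/N)$ and $\pi_y\{x\}=\ell_y(x)\pi_0\{x\}$.

\subsection{Lower bounds}

\emph{Weak moments.} Lemma \ref{lem:tail} bounds $[J\one_{\{\theta\ge1/2\}}]_{p\gamma}$. If $\theta<1/2$ and $J>2N$, then $\pi_0\{X\}<1/(2N)$. Given $(X,Y)$, with probability at least $1/2$ no sample then equals $X$, and in that case $\Delta>1/2$. By Lemma \ref{lem:signs}, $\Pb(\theta<1/2,\,J>2N)\lesssim C_{p,\gamma}^pN^{-p\gamma}$ for all $N$. Hence $[J]_{p\gamma}\lesssim1+C_{p,\gamma}^p$ for all $p\ge1$ and $\gamma>0$.

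\emph{The term $\E v(Y)^{p/2}$.} By Lemma \ref{lem:signs} and the inequalities of Jensen and Fatou, it suffices to show that $\liminf_N\sqrt N\,\E_y\Delta\gtrsim v(y)^{1/2}$ for each $y$. Let $\mathcal A$ be the set of atoms of $\pi_0$. Then
\[
v(y)=v'+\sum_{x\in\mathcal A}v_x,\qquad v':=\pi_0(\ell_y^2\one_{\mathcal A^c}),\qquad v_x:=\pi_0\{x\}\,\ell_y(x)^2(1-\pi_y\{x\})^2 .
\]
By the strong law of large numbers, $N\Delta^2\ge N\sum_i(w^i)^2\one_{\{x^i\notin\mathcal A\}}\to v'\in[0,\infty]$ almost surely. Hence $\liminf_N\sqrt N\,\E_y\Delta\ge\sqrt{v'}$.

For $x\in\mathcal A$, put $\zeta_i=W_i(\one_{\{x^i=x\}}-\pi_y\{x\})$ and $U_N=N^{-1/2}\sum_i\zeta_i$. The $\zeta_i$ are i.i.d.\ and centred, with variance at least $v_x$, and
\[
\delta_{N,x}:=\sqrt N\big(\pi_y^N\{x\}-\pi_y\{x\}\big)=\frac{U_N}{N^{-1}\sum_iW_i}.
\]
The denominator tends to one. If the variance is finite, the central limit theorem gives $\liminf_N\E_y|\delta_{N,x}|\gtrsim\sqrt{v_x}$. If it is infinite, then for $s\ne0$ Fatou's lemma gives
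\[
\big|\E_ye^{\mathrm isU_N}\big|^2\le\exp\Big\{-N\,\E_y\Big[1-\cos\frac{s(\zeta_1-\zeta_2)}{\sqrt N}\Big]\Big\}\to0 .
\]
Integrating the characteristic function against a standard Gaussian law shows that $\E_ye^{-U_N^2/2}\to0$. So $|U_N|\to\infty$ in probability, and $\E_y|\delta_{N,x}|\to\infty$. Finally, Jensen's inequality in the sequence space $\ell^2(\mathcal A)$ gives $N(\E_y\Delta)^2\ge\sum_{x\in\mathcal A}(\E_y|\delta_{N,x}|)^2$, and the lower limit of this sum is $\gtrsim\sum_xv_x$.

\subsection{Upper bounds}

Part (iii) is covered by Theorem \ref{thm:rates}. For (i) and (ii) we prove that, for every $y$ and $\|f\|_\infty\le1$,
\begin{equation}\label{eq:atomup}
\E_y\big|\pi_y(f)-\pi_y^N(f)\big|^p\lesssim\Big(\frac{v(y)}N\Big)^{p/2}+\one_{\{p>2\}}\E_yL^{p-1}+\E_y\big[\one_{\{\theta<1/2\}}L^p\big].
\end{equation}
The claims then follow on integrating over $y$ and using \eqref{eq:weak} with $\alpha=p/2$.

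If $\pi_y$ has no atom of mass above $1/2$, then $\E_yL\le8v(y)/N$ and \eqref{eq:atomup} follows from Lemma \ref{lem:upper}. Otherwise let $x_*$ be that atom. Let $n$ be the number of samples equal to $x_*$, and put $\bar n=N\pi_0\{x_*\}\ge N/(2\ell_y(x_*))$. By Chernoff's bound, and since $\Pb_y(X=x_*)>1/2$,
\[
\Pb_y(n<\bar n/2)\le e^{-\bar n/8}\lesssim\Big(1\wedge\frac{2\ell_y(x_*)}N\Big)^p\le2\E_y\big[\one_{\{\theta<1/2\}}L^p\big].
\]
On $\{n\ge\bar n/2\}$ we have $\sum_iW_i\ge N\pi_y\{x_*\}/2\ge N/4$. The error is then at most $4(1\wedge|\sum_i\zeta_i|)$, where now $\zeta_i:=W_i(f(x^i)-\pi_y(f))/N$. These variables are centred and $|\zeta_i|\le2W_i(1-\pi_y\{x^i\})/N$. Hence
\[
a:=N\E_y\zeta_1^2\le4v(y)/N,
\]
which settles the case $p\le2$.

For $p>2$, put $\zeta_i'=\zeta_i\one_{\{|\zeta_i|\le1\}}$ and $a':=N\E_y(1\wedge|\zeta_1|)^p\le2\E_yL^{p-1}$. The sums $\sum_i\zeta_i$ and $\sum_i\zeta_i'$ differ with probability at most $a'$, and $|N\E_y\zeta_1'|\le a$. By \eqref{eq:Ros},
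\[
\E_y\Big(1\wedge\Big|\sum_i\zeta_i\Big|\Big)^p\lesssim a'+(1\wedge a)^p+a^{p/2}\lesssim a'+a^{p/2}.
\]
This proves \eqref{eq:atomup}.\qed

\end{document}
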